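# The Order of Domains in Relativized Boolean Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local domains of a modal relativized Boolean algebra form a semilattice, which we call its *shape*. We ask how much of the shape is reflected in the logic of knowledge and awareness, and show that two shapes validate the same formulas exactly when they have the same finite subposets. This and the following results hold for one or more agents with no introspection assumptions, and for two or more partitional agents. We axiomatize the logic of every shape by forbidden lattices and determine how many variables the axioms need. Continuum many logics arise, and just two are finitely axiomatizable over the base logic. The logic of a shape is Turing equivalent to the set of finite lattices that order-embed in it. Deciding whether a formula can be satisfied with at most $N$ domains, with $N$ in binary, is NEXPTIME-complete.

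*Key words: Relativized Boolean Algebras; Awareness Logics; Lattices of State Spaces.*

## 1 Introduction

A model of unawareness has several local domains, and the modeller must decide how to arrange them. There are many natural choices:

- There is one domain for each set of basic issues, so the domains form a Boolean lattice.
- Concepts are discovered one after another, so the domains form a chain.
- Expertise grows along two separate tracks, so the domains form a product of two chains.
- Agents attend to certain linear combinations of some quantities, so the domains are the subspaces of a vector space.

Such a choice may be a harmless convenience, or it may exclude patterns of knowledge and awareness. This paper determines exactly what each choice excludes.

The question is suggested by Piermont's relativized Boolean algebras (RBAs) [20]. There the domains and their order are derived from the algebraic operations, and domains linearly ordered by time are among the intended applications. Call the ordered set of domains the *shape* of the algebra, and let $\mathrm{Log}(S)$ collect the formulas valid in all modal RBAs of shape $S$.

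**Example 1.** A plant faces three hazards, $p$, $q$ and $r$. An auditor is aware of all three and is reasoning about the plant's engineer.

Suppose that, for each hazard, the auditor thinks the engineer may be aware of that hazard alone. This cannot be modelled on a chain. It needs five domains, three of them incomparable, and these fit into a product of two chains.

Suppose instead that, for each hazard, the auditor thinks the engineer may have overlooked that hazard alone. Now all eight domains of the Boolean cube are needed, and no product of two chains will do. ∎

Theorem 2 shows that such obstacles are the only ones: $\mathrm{Log}(S)$ determines, and is determined by, the finite subposets of $S$. Bounds on height, width and order dimension therefore have logical content. Distributivity has none, even though the meet of domains is what interprets conjunction.

We work throughout with one or more agents and no introspection assumptions, or with at least two partitional agents. The second setting covers the unawareness structures of Heifetz, Meier and Schipper [15] (Proposition 6). The characterization fails for a single partitional agent (Proposition 7).

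### 1.1 Axioms and Algorithms

Theorem 3 axiomatizes $\mathrm{Log}(S)$ for every $S$, with one sequence of axioms for each minimal lattice that $S$ omits. Finitely many axioms suffice in just two cases: when $S$ rules out all unawareness, and when it rules out nothing.

Theorem 4 shows that deciding $\mathrm{Log}(S)$ amounts to deciding which finite lattices fit into $S$. For the subspaces of $\mathbb R^3$ the logic is PSPACE-complete. For the subspaces of $\mathbb Q^3$ it is decidable if and only if Hilbert's tenth problem over $\mathbb Q$ is. Theorem 5 gives the complexity of economizing on the number of domains.

### 1.2 Lattices in Earlier Models

The completeness theorems we know of let the lattice vary freely or take it to be the powerset of the propositional variables [2, 14, 16, 20]. They describe the weakest of the logics studied here. We have found no earlier treatment of the logic of a general prescribed lattice.

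Several tools are borrowed. Proposition 1 extends translations of Halpern [12] and Halpern and Rêgo [14, Theorem 3.2] from powersets to arbitrary shapes. It pairs events with elements of a semilattice, as in the semantics of analytic implication [10]. Lemma 1 is a form of the embedding property of concept lattices [11]. Intersecting awareness sets along a path comes from awareness bisimulation [7]. Axioms that forbid finite configurations are familiar from Fine's subframe logics [9], where the configurations consist of worlds.

On the algebraic side, RBAs are closely related to the involutive bisemilattices of weak Kleene logic [4]. Modal expansions of those algebras, with an additional external connective, are represented in [5].

## 2 Shapes

### 2.1 Preliminaries / Definitions

Write $1_X=X\lor\neg X$ and $0_X=X\land\neg X$, and let $X\le Y$ mean $X\land Y=X$. In an RBA $\langle RB,\land,\lor,\neg,0,1\rangle$, the operations $\land,\lor$ are associative, commutative, idempotent and mutually distributive, and $\neg$ is an involution obeying De Morgan's laws. Further,
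$$X\land1=X,\qquad X\lor1=1_X,\qquad X\land0=0,$$
and $\neg(X\land1_Y)=\neg X\land1_Y$ whenever $X\ge Y$.

The *domains* are the elements $1_X$. We use three facts from [20, Lemma 1 and Theorem 1]:

- $1_{X\land Y}=1_X\land1_Y$ and $1_{\neg X}=1_X$.
- For each domain $t$, the set $\pi_1(t)=\{X\mid 1_X=t\}$ is a Boolean algebra with top $t$.
- For domains $t\le s$, the map $X\mapsto X\land t$ is a Boolean homomorphism $\pi_1(s)\to\pi_1(t)$.

A *shape* is a meet-semilattice with greatest and least elements. The domains of an RBA form a shape.

Fix agents $1,\dots,n$. An *algebra* is an RBA with operators $f_1,\dots,f_n$ satisfying
$$f_i(1)=1,\qquad f_i(X\land Y)=f_iX\land f_iY,\qquad f_i(0_X)=0_X,\qquad 1_{f_iX}=1_X. \tag{F}$$
For $n=1$ this is the class $\mathsf{MRBA}^k$ of [20]. An algebra is *partitional* if also
$$f_iX\le X,\qquad f_iX\le f_if_iX,\qquad \neg f_iX\land f_i(1_X)\le f_i\neg f_iX. \tag{P}$$

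We consider two settings:

- **General:** $n\ge1$, and all algebras are allowed.
- **Partitional:** $n\ge2$, and only partitional algebras are allowed.

All notions below are relative to the chosen setting. When $n=1$, an agent subscript $2$ is to be read as $1$.

Formulas are built from a countably infinite set $\mathbb P$ of variables by
$$\varphi::=p\mid 1\mid\neg\varphi\mid\varphi\land\varphi\mid A_i\varphi\mid K_i\varphi .$$
Let $\mathbb P(\varphi)$ be the set of variables of $\varphi$, and say that $\varphi$ is *over* $P$ if $\mathbb P(\varphi)\subseteq P$. The letter $P$ always denotes a finite set of variables. Put $\Diamond_i\varphi=A_i\varphi\land\neg K_i\neg\varphi$.

An assignment $h$ of elements to variables extends to formulas, with $h(K_i\varphi)=f_i(h\varphi)$ and $h(A_i\varphi)=f_i(1_{h\varphi})$. A formula is *valid* in an algebra if $h\varphi=1_{h\varphi}$ for all $h$. Let $\mathrm{Log}(S)$ be the set of formulas valid in all algebras of shape $S$. The *base logic* $\Lambda$ is the set of formulas valid in all algebras. Call $\varphi$ *satisfiable over* $S$ if $\neg\varphi\notin\mathrm{Log}(S)$.

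Write $F\sqsubseteq S$ if there is a map $e:F\to S$ such that $x\le y$ iff $e(x)\le e(y)$. It need not preserve meets. Let $\mathrm{Age}(S)$ be the class of finite lattices $F\sqsubseteq S$. Every finite subset of $S$, together with the top, generates a finite lattice under meets. So $\mathrm{Age}(S')\subseteq\mathrm{Age}(S)$ iff every finite subposet of $S'$ embeds in $S$.

### 2.2 Concrete Shapes

For a family $\mathcal Q$ of subsets of $P$, let $\langle\mathcal Q\rangle$ consist of all intersections of its members, the empty intersection being $P$. Order it by *reverse* inclusion, since a larger vocabulary has a lower domain. We call such a family an *awareness lattice* on $P$. For $U\subseteq P$, let $\mathrm{cl}(U)$ be its smallest member including $U$.

Every finite lattice $F$ has this form. Regard the set $P_F$ of its meet-irreducible elements (the top excluded) as a set of variables. Then $x\mapsto Q_x=\{p\in P_F\mid x\le p\}$ is an isomorphism onto an awareness lattice $C_F$ on $P_F$.

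The lemmas of this paper are proved in the appendix.

**Lemma 1.** *For a shape $S$, we have $\langle\mathcal Q\rangle\sqsubseteq S$ iff there are maps $d:P\to S$ and $\lambda:\mathcal Q\to S$ such that $p\in Q\iff\lambda(Q)\le d(p)$.*

A *structure* $M$, in the style of Fagin and Halpern [8], has a nonempty set $W$ of worlds, serial relations $R_i$, awareness sets $\mathcal A_i(w)\subseteq\mathbb P$, and a valuation $V$. The connectives are classical, and

- $w\models A_i\varphi$ iff $\mathbb P(\varphi)\subseteq\mathcal A_i(w)$;
- $w\models K_i\varphi$ iff $w\models A_i\varphi$ and $\varphi$ holds throughout $R_i(w)$.

In the partitional setting, each $R_i$ must be an equivalence relation with $\mathcal A_i$ constant on its cells. Let $C_P(M)$ be the awareness lattice generated by all the sets $\mathcal A_i(w)\cap P$.

**Proposition 1.** *In either setting, a formula $\varphi$ over $P$ is satisfiable over $S$ iff it holds at a world of some structure $M$ with $C_P(M)\sqsubseteq S$.*

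*Proof.* (If.) Take $d$ and $\lambda$ from Lemma 1, and put $\alpha_i(w)=\lambda(\mathcal A_i(w)\cap P)$. On $\mathscr P(W)\times S$ define
$$(E,s)\land(E',s')=(E\cap E',s\land s'),\qquad (E,s)\lor(E',s')=(E\cup E',s\land s'),$$
$$\neg(E,s)=(W\setminus E,s),\qquad f_i(E,s)=(\{w\mid \alpha_i(w)\le s,\ R_i(w)\subseteq E\},\,s),$$
with $1=(W,\top)$ and $0=(\emptyset,\bot)$. The RBA laws hold coordinatewise. The domains are the pairs $(W,s)$, so the shape is $S$. The laws (F) follow from the definition and seriality. If $M$ is partitional, the first coordinate of $f_i(E,s)$ is the union of the cells inside $E$ on which $\alpha_i\le s$, which gives (P).

Put $h(p)=(V(p),d(p))$ for $p\in P$. By induction, for $\psi$ over $P$,
$$h\psi=\Big(\{w\mid w\models\psi\},\ \bigwedge\nolimits_{p\in\mathbb P(\psi)}d(p)\Big).$$
Hence $\neg\varphi$ is not valid in this algebra.

(Only if.) Take an algebra of shape $S$ and an assignment with $h\varphi\ne0_{h\varphi}$. Put $d(p)=1_{h(p)}$, and let $S_0$ be the finite set of meets of the $d(p)$, $p\in P$, including $1$. The set $B=\{X\mid1_X\in S_0\}$ is closed under $\land$, $\neg$ and the $f_i$.

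A *filter* is a set $H\subseteq B$ containing $1$ such that, for $X,Y\in B$, we have $X\land Y\in H$ iff $X,Y\in H$. It contains a least domain $t_H$, and
$$X\in H\iff t_H\le1_X\text{ and }X\land t_H\in H.$$
Thus filters correspond to pairs consisting of some $t\in S_0$ and a Boolean filter of $\pi_1(t)$. Call a filter a *world* if that Boolean filter is an ultrafilter. A world $w$ contains exactly one of $X,\neg X$ whenever $t_w\le1_X$. The Boolean ultrafilter theorem gives:

($*$) If $H$ is a filter, $t_H\le1_X$ and $X\in B\setminus H$, then some world $v\supseteq H$ has $t_v=t_H$ and $X\notin v$.

For a world $w$, the set $k_i(w)=\{X\in B\mid f_iX\in w\}$ is a filter omitting $\neg1$, by (F). For $p\in P$, make $p$ true at $w$ iff $h(p)\in w$. Put
$$\mathcal A_i(w)=\{p\in P\mid t_{k_i(w)}\le d(p)\}.$$
In the general setting let $wR_iv$ mean $k_i(w)\subseteq v$. In the partitional setting let it mean $k_i(w)=k_i(v)$, which implies $k_i(w)\subseteq v$ by the first law of (P).

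We claim that any world $v\supseteq k_i(w)$ with $t_v=t_{k_i(w)}$ lies in $R_i(w)$. Only the partitional case needs proof. If $Y\in k_i(w)$, then $f_iY\in k_i(w)\subseteq v$ by the second law, so $Y\in k_i(v)$. Conversely, let $f_iY\in v$. Then $1_Y\ge t_v=t_{k_i(w)}$, so $f_i(1_Y)\in w$, and hence $1_Y\ge t_w$. If $f_iY\notin w$, then $\neg f_iY\in w$, and the third law gives $\neg f_iY\in k_i(w)\subseteq v$. This contradiction proves the claim.

Applying ($*$) to $k_i(w)$ and $\neg1$ now shows that $R_i$ is serial. So we have a structure $M$, and $C_P(M)\sqsubseteq S$ by Lemma 1.

Finally, for $\psi$ over $P$ with $t_w\le1_{h\psi}$, we show by induction that $w\models\psi$ iff $h\psi\in w$. The Boolean steps are immediate. By definition, $w\models A_i\psi$ iff $1_{h\psi}\in k_i(w)$, which is the step for $A_i$. If $h\psi\in k_i(w)$, then $w\models A_i\psi$ and every successor contains $h\psi$, so $w\models K_i\psi$. If $h\psi\notin k_i(w)$, then either $w\not\models A_i\psi$, or ($*$) and the claim give a successor falsifying $\psi$.

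An ultrafilter of $\pi_1(1_{h\varphi})$ containing $h\varphi$ now gives a world satisfying $\varphi$. ∎

In particular, $\Lambda$ consists of the formulas true throughout all structures.

### 2.3 Characterization

For an awareness lattice $C$ on $P$ and $m\ge0$, the *star* $M_{C,m}$ has worlds $(Q,j)$ with $Q\in C$ and $0\le j\le2m$. Its *root* is $(P,0)$ and its *tips* are the worlds $(Q,2m)$.

- Agent 1's cells are $\{(Q,0)\mid Q\in C\}$ and the pairs $\{(Q,2j-1),(Q,2j)\}$ for $1\le j\le m$.
- Agent 2's cells are the pairs $\{(Q,2j),(Q,2j+1)\}$ for $0\le j<m$, and the singleton tips. Other agents have singleton cells.
- Every awareness set is $\mathbb P$, except that $\mathcal A_2(Q,2m)=Q\cup(\mathbb P\setminus P)$.

The valuation is arbitrary. If $n=1$, the single agent has the union of the two relations and agent 2's awareness. In all cases $C_P(M_{C,m})=C$.

For a family $\mathcal Q$ of subsets of $P$, put
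$$\chi_{\mathcal Q}=\bigwedge_{Q\in\mathcal Q}\Diamond_1\Big(\bigwedge_{p\in Q}A_2p\land\bigwedge_{p\in P\setminus Q}\neg A_2p\Big).$$
Both stories in Example 1 have this form. A set $\Gamma$ of formulas *defines* the class of shapes $S$ with $\Gamma\subseteq\mathrm{Log}(S)$.

**Theorem 2.** *In either setting:*

1. *$\chi_{\mathcal Q}$ is satisfiable over $S$ iff $\langle\mathcal Q\rangle\sqsubseteq S$.*
2. *$\mathrm{Log}(S)\subseteq\mathrm{Log}(S')$ iff $\mathrm{Age}(S')\subseteq\mathrm{Age}(S)$. In particular, a finite shape is determined up to isomorphism by its logic.*
3. *A class of shapes is definable iff it is obtained by forbidding a set of finite posets as subposets. It is definable by one formula iff finitely many forbidden posets suffice.*

*Proof.* (1) If $\chi_{\mathcal Q}$ holds somewhere in $M$, then $\langle\mathcal Q\rangle\subseteq C_P(M)$. It does hold at the root of $M_{\langle\mathcal Q\rangle,0}$. Apply Proposition 1.

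(2) If $\mathrm{Age}(S')\subseteq\mathrm{Age}(S)$, then by Proposition 1 every formula satisfiable over $S'$ is satisfiable over $S$. If $F\in\mathrm{Age}(S')\setminus\mathrm{Age}(S)$, then $\neg\chi_{C_F}\in\mathrm{Log}(S)\setminus\mathrm{Log}(S')$ by (1). A shape with the same age as a finite $S$ has at most $|S|$ elements and contains a copy of $S$.

(3) Let $P=\mathbb P(\varphi)$. Only finitely many lattices $C_P(M)$ arise from structures $M$ that falsify $\varphi$. By Proposition 1, $\varphi\in\mathrm{Log}(S)$ iff $S$ omits all of them. Conversely, $S$ omits a given $k$-element poset iff it omits the finitely many lattices $F$ of size at most $2^k$ that contain it. This is expressed by the conjunction of the formulas $\neg\chi_{C_F}$. ∎

Since $C_F$ lies in a Boolean lattice, a formula valid over all finite Boolean shapes is already in $\Lambda$. This is why distributivity imposes no restriction. Similarly, all infinite bounded chains, whether discrete or dense, have the same logic.

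## 3 Axiomatization

Defining a class of shapes is weaker than deriving all its validities. The obstacle is that a forbidden lattice can be assembled from awareness sets lying far apart in a hierarchy of knowledge.

### 3.1 Visible Domains

A *path* from $w$ is a sequence $(w_0,i_0),\dots,(w_k,i_k)$ with $w_0=w$ and $w_jR_{i_j}w_{j+1}$ for $j<k$. Its *value* is
$$P\cap\mathcal A_{i_0}(w_0)\cap\dots\cap\mathcal A_{i_k}(w_k).$$
Let $\mathrm{Vis}_P(M,w)$ be the awareness lattice generated by these values. To describe it in the language, put
$$\varphi\rhd_0\psi=\bigvee_i(A_i\varphi\land\neg A_i\psi),\qquad \varphi\rhd_{k+1}\psi=(\varphi\rhd_0\psi)\lor\bigvee_i\Diamond_i(\varphi\rhd_k\psi).$$

**Lemma 2.** *Let $w$ be a world of a structure $M$.*

*(i) For $\varphi,\psi$ over $P$, the formula $\varphi\rhd_k\psi$ holds at $w$ for all large $k$ iff some path from $w$ has a value that includes $\mathbb P(\varphi)$ but not $\mathbb P(\psi)$.*

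*(ii) Some structure $M'$ of the same setting, with $C_P(M')\subseteq\mathrm{Vis}_P(M,w)$, has a world that agrees with $w$ on all formulas over $P$.*

### 3.2 Forbidden Lattices

An *obstruction* for $S$ is a finite lattice $F\not\sqsubseteq S$ such that every smaller lattice $F'\sqsubseteq F$ embeds in $S$. Every finite lattice outside $\mathrm{Age}(S)$ contains an obstruction. So $S$ has no obstruction iff it contains every finite Boolean lattice as a subposet. Put
$$\beta_F^k=\neg\bigwedge_{x\in F}\ \bigwedge_{p\in P_F\setminus Q_x}\Big(\big(\textstyle\bigwedge Q_x\big)\rhd_kp\Big).$$

Let $\Lambda+\Gamma$ be the closure of $\Lambda\cup\Gamma$ under the rules of [20]: modus ponens, substitution, and the inference from $\varphi$ to $A_i\varphi\to K_i\varphi$. Each $\mathrm{Log}(S)$ is closed under substitution by definition, and under the other two rules by Proposition 1. We say that $\Gamma$ *axiomatizes* $\Lambda+\Gamma$.

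**Theorem 3.** *In either setting, for every shape $S$:*

1. *$\mathrm{Log}(S)$ is axiomatized by the formulas $\beta_F^k$, where $F$ is an obstruction for $S$ and $k\ge0$.*
2. *It can be axiomatized by formulas with at most $r$ variables each iff every obstruction has at most $r$ meet-irreducible elements.*
3. *It is finitely axiomatizable if $S$ is a singleton or has no obstruction. In every other case it has no axiomatization of bounded modal depth.*

*Proof.* (1) Suppose $\beta_F^k$ fails somewhere in $M$. For each $x\in F$ and $p\in P_F\setminus Q_x$, some awareness set then includes $Q_x$ and omits $p$. Hence $C_F\subseteq C_{P_F}(M)$. By Proposition 1, $\beta_F^k\in\mathrm{Log}(S)$ whenever $F\not\sqsubseteq S$.

For completeness, let $\varphi\in\mathrm{Log}(S)$ and $P=\mathbb P(\varphi)$. Suppose that $\varphi$ is false at a world $w$ of $M$. We show that some substitution instance of an axiom is also false there.

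By Lemma 2(ii) and Proposition 1, $\mathrm{Vis}_P(M,w)\not\sqsubseteq S$. So there is an order-embedding $e$ of an obstruction $F$ into $\mathrm{Vis}_P(M,w)$. Substitute $\sigma(p)=\bigwedge e(p)$ for $p\in P_F$. Since the order is reverse inclusion,
$$p\in Q_x\iff e(p)\subseteq e(x).$$
The variables of $\sigma(\bigwedge Q_x)$ therefore lie in $e(x)$. The set $e(x)$ is an intersection of values of paths, so for $p\notin Q_x$ some value includes $e(x)$ but not $e(p)$. By Lemma 2(i), $\sigma\beta_F^k$ is false at $w$ for large $k$.

Thus $\neg\varphi$ is not jointly satisfiable with the instances of the axioms. Structures form a first-order class, with a predicate for each condition $p\in\mathcal A_i(w)$, and truth of each formula is first-order expressible. By compactness, finitely many instances imply $\varphi$ in all structures. That implication belongs to $\Lambda$, so $\varphi$ is derivable.

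(2) Sufficiency follows from (1). For necessity, let $F$ be an obstruction with more than $r$ meet-irreducibles. Take $\gamma\in\mathrm{Log}(S)$ over a set $P$ with $|P|\le r$. If $\gamma\notin\mathrm{Log}(F)$, it fails in some $M$ with $C=C_P(M)\sqsubseteq F$. Each $Q\in C$ is the meet of the elements $\mathrm{cl}\{p\}$, $p\in Q$, so $C$ has at most $r$ meet-irreducibles. Hence $C$ is smaller than $F$ and embeds in $S$, contradicting $\gamma\in\mathrm{Log}(S)$.

So all such $\gamma$ lie in $\mathrm{Log}(F)$. They cannot axiomatize $\mathrm{Log}(S)$, since $\mathrm{Log}(S)\not\subseteq\mathrm{Log}(F)$ by Theorem 2.

(3) With no obstruction, $\mathrm{Log}(S)=\Lambda$. For a singleton, the only obstruction is the two-element chain, whose axioms are $\neg(1\rhd_kp)$. These follow by induction on $k$, using the third rule, from the valid formulas $A_1p,\dots,A_np$.

Now let $|S|\ge2$, let $F$ be an obstruction, and let $\Gamma\subseteq\mathrm{Log}(S)$ have modal depth at most $k$. Take the star $M=M_{C_F,k}$, in which distinct tips are $4k+1$ steps apart. Let $\Delta$ consist of the formulas all of whose substitution instances hold throughout $M$. It includes $\Lambda$ and is closed under the three rules. We claim that it includes $\Gamma$.

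Fix $\gamma\in\Gamma$, a substitution $\sigma$ and a world $w$. Define $M^\sigma$ on the same relations, making $q$ true where $\sigma q$ was true and putting
$$\mathcal A_i^\sigma(v)=\{q\mid\mathbb P(\sigma q)\subseteq\mathcal A_i(v)\}.$$
By induction on $\gamma$, we have $M,w\models\sigma\gamma$ iff $M^\sigma,w\models\gamma$. Reset awareness to $\mathbb P$ at all tips more than $k$ steps from $w$. This does not affect the truth of $\gamma$ at $w$, and the result is still a structure of our setting. At most one of its awareness sets differs from $\mathbb P$. Its awareness lattice therefore has at most two elements and embeds in $S$. So $\gamma$ holds at $w$, proving the claim.

Hence $\Lambda+\Gamma\subseteq\Delta$. But every $Q_x$ is the value, on $P_F$, of a path from the root to a tip. So $\beta_F^j$ fails at the root for large $j$, and $\Lambda+\Gamma\ne\mathrm{Log}(S)$. ∎

**Example 2.** The only obstruction for an infinite chain is the four-element Boolean lattice. Since $p\rhd_kq$ implies $1\rhd_kq$, the logic of linearly ordered domains is axiomatized by
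$$\neg\big((p\rhd_kq)\land(q\rhd_kp)\big),\qquad k\ge0.$$
It needs two variables and infinitely many axioms.

The age of a product of two infinite chains consists of the finite lattices of order dimension at most two. Let $G_m$, $m\ge3$, be the face lattice of an $m$-gon. Removing its bounds leaves a crown, which has dimension three, while every proper subposet of a crown is a disjoint union of fences and has dimension at most two [1]. So each $G_m$ is an obstruction. It has $m$ meet-irreducibles, so no finite number of variables axiomatizes this logic. ∎

## 4 Complexity

We use two classical results. Satisfiability in serial Kripke models is PSPACE-complete for $n\ge1$, and so is satisfiability in partitional Kripke models for $n\ge2$ [13, 17]. Finite lattices are given by their order tables.

### 4.1 A Fixed Shape

**Lemma 3.** *Given $\varphi$ over $P$ and a list $\mathcal Q$ of subsets of $P$, one can decide in polynomial space whether $\varphi$ holds somewhere in a structure $M$ with $C_P(M)\subseteq\langle\mathcal Q\rangle$.*

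**Theorem 4.** *In either setting, $\mathrm{Log}(S)$ is PSPACE-hard and Turing equivalent to $\mathrm{Age}(S)$. It is PSPACE-complete iff $\mathrm{Age}(S)$ is in PSPACE.*

*Proof.* For hardness, take an ordinary modal formula over $P$ in negation normal form. Replace each box by $K_i$ and each diamond by $A_i(\bigwedge P)\land\neg K_i\neg(\cdot)$. Where the result is true, the original is true in the underlying Kripke model. Under full awareness the two agree, and the awareness lattice is a singleton. So the original is satisfiable iff the result is satisfiable over $S$.

The map $F\mapsto\chi_{C_F}$ reduces $\mathrm{Age}(S)$ to satisfiability over $S$ in polynomial time. It remains to decide satisfiability in polynomial space, with queries of polynomial size to $\mathrm{Age}(S)$.

If $S$ contains every finite Boolean lattice, apply Lemma 3 to $\mathcal Q=\{P\setminus\{p\}\mid p\in P\}$.

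Otherwise $S$ omits the Boolean lattice with $b+1$ atoms, for some $b$. Let $C\sqsubseteq S$ be an awareness lattice on $P$. Given $Q\in C$, take a minimal $U$ with $\mathrm{cl}(U)=Q$. No $p\in U$ lies in $\mathrm{cl}(U\setminus\{p\})$, so $\mathrm{cl}$ preserves and reflects inclusion between subsets of $U$. Hence $|U|\le b$, and
$$|C|\le(|P|+1)^b.$$
Run through all awareness lattices within this bound, testing each for membership in $\mathrm{Age}(S)$ and applying Lemma 3. By Proposition 1 this decides satisfiability over $S$. ∎

**Example 3.** For an infinite set $Z\subseteq\{3,4,\dots\}$, form $S_Z$ from the lattices $G_m$, $m\in Z$, by identifying their tops and identifying their bottoms. A finite lattice embeds in $S_Z$ iff removing its bounds leaves a disjoint union of fences and of crowns from distinct $G_m$ with $m\in Z$. Thus $\mathrm{Age}(S_Z)$ determines $Z$ and is Turing equivalent to it. So there are continuum many logics of shapes, and every Turing degree contains one. ∎

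**Example 4.** For a field $\mathbb F$, let $S_{\mathbb F}$ be the lattice of subspaces of $\mathbb F^3$. Once the dimensions of the images are chosen, an embedding $F\to S_{\mathbb F}$ is described by polynomially many equations and inequations in the coordinates of lines and planes. The existential theory of $\mathbb R$ is in PSPACE [6], so $\mathrm{Log}(S_{\mathbb R})$ is PSPACE-complete. In the same way, $\mathrm{Age}(S_{\mathbb Q})$ reduces to Hilbert's tenth problem over $\mathbb Q$.

Conversely, let $F$ be the lattice of flats of a rank-three matroid. An order-embedding $F\to S_{\mathbb Q}$ must preserve rank, incidence and non-incidence. So one exists iff the matroid is representable over $\mathbb Q$. By von Staudt's construction, an algorithm for representability in rank three would decide whether an integer polynomial has a rational zero [3, 21].

Hence $\mathrm{Log}(S_{\mathbb Q})$ is decidable iff Hilbert's tenth problem over $\mathbb Q$ is. A negative solution of that problem is announced in [18]. Granting it, this logic is undecidable. ∎

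### 4.2 The Number of Domains

A bound on the number of domains can force exponentially many parts of a model to make consistent choices. The proof below exploits this, using a branching formula of the kind found in [13, 17].

**Theorem 5.** *In either setting, it is NEXPTIME-complete to decide, given $\varphi$ and a number $N$ in binary, whether $\varphi$ is satisfiable over some shape with at most $N$ elements.*

*Proof.* Let $P=\mathbb P(\varphi)$. By Proposition 1, the question is whether $\varphi$ holds somewhere in a structure with $|C_P(M)|\le N$.

*Upper bound.* Let $\Theta_i(w)$ be the set of subformulas of $\varphi$ true throughout $R_i(w)$. Identify worlds that agree on all subformulas, on all sets $\mathcal A_i(w)\cap P$, and on all $\Theta_i(w)$. In the general setting, relate $[w]$ to $[v]$ when $\Theta_i(w)$ holds at $v$. In the partitional setting, relate them when they have the same $\Theta_i$ and the same $\mathcal A_i\cap P$.

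In both cases the new relation contains the image of $R_i$, and every successor of $[w]$ satisfies $\Theta_i(w)$. So truth of subformulas is preserved. We obtain a structure of size $2^{O(|\varphi|)}$ with the same awareness lattice, and it can be guessed and checked in exponential time.

*Lower bound.* It is NEXPTIME-complete to decide whether a graph on $\{0,1\}^m$, with adjacency given by a circuit, is 3-colourable [19]. Using variables $z$ for the gates, write adjacency as $\exists z\,\theta(x,y,z)$ with $\theta$ propositional.

Let $D$ be a set of new variables, divided into blocks $\{a_k^0,a_k^1\}$ for $1\le k\le m$ and one block of three colours. For a vertex $x$ and a colour $c$, define the *code*
$$Q(x,c)=\{a_1^{x_1},\dots,a_m^{x_m},c\}.$$
A *fragment* is a proper subset of a code. There are $4\cdot3^m-3\cdot2^m$ fragments. Put
$$N=(4\cdot3^m-3\cdot2^m)+2^m+1.$$

Take further variables $u_q$, $q\in D$. Let $\eta$ say that $\{q\mid u_q\}$ is a fragment, that is, it meets each block at most once and misses some block. List the variables $x,y,z,u$ as $r_1,\dots,r_s$, padding so that $s$ is even. Take markers $g_1,\dots,g_s$, and let $i_j$ be $1$ for odd $j$ and $2$ for even $j$. Define
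$$\rho_{i,j}=\bigwedge_{k\le j}\big((r_k\land K_ir_k)\lor(\neg r_k\land K_i\neg r_k)\big),$$
$$\mathrm{show}(x,c)=\Diamond_1\Big(\bigwedge_k\big((A_2a_k^1\leftrightarrow x_k)\land(A_2a_k^0\leftrightarrow\neg x_k)\big)\land A_2c\land\bigwedge_{c'\ne c}\neg A_2c'\Big).$$
Let $\theta_{c,c'}$ be $\neg\theta$ if $c=c'$ and $1$ otherwise. Put
$$\tau_s=\rho_{1,s}\land\Big(\eta\to\Diamond_1\bigwedge_{q\in D}(A_2q\leftrightarrow u_q)\Big)\land\bigvee_{c,c'}\big(\theta_{c,c'}\land\mathrm{show}(x,c)\land\mathrm{show}(y,c')\big),$$
$$\tau_{j-1}=\rho_{i_j,j-1}\land\Diamond_{i_j}(g_j\land r_j)\land\Diamond_{i_j}(g_j\land\neg r_j)\land K_{i_j}(g_j\to\tau_j).$$
The formula $\varphi=\tau_0$ has polynomial length.

Suppose $\varphi$ holds somewhere in $M$, with $|C_P(M)|\le N$. By induction on $j$, every assignment to $r_1,\dots,r_j$ occurs at a world satisfying $\tau_j$. So the intersections of awareness sets with $D$ include every fragment and at least one code for each vertex. They also include $D$, by the last conjunct of $\tau_0$. This already accounts for $N$ sets, so exactly one code occurs for each vertex. This defines a colouring. For an edge $xy$, choose $z$ making $\theta$ true. The last conjunct of $\tau_s$ shows that $x$ and $y$ have different colours.

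Conversely, let $\kappa$ be a proper colouring. Take the tree of binary strings of length at most $s$, and give each leaf three new children, called *pendants*. Make $g_j$ true exactly on strings of length $j$. Make $r_k$ true exactly on strings with $k$-th digit $1$ and on their pendants.

Each string of length $j-1<s$ forms, with its two children, a cell of agent $i_j$. Each leaf forms, with its pendants, a cell of agent 1. All other cells are singletons.

Awareness is full except for agent 2 at the pendants. There she is aware of everything outside $D$ and, within $D$, of
$$Q(x,\kappa(x)),\qquad Q(y,\kappa(y)),\qquad \{q\mid u_q\}$$
respectively, where $x,y,u$ are read from the leaf. The third set is replaced by $\emptyset$ if it is not a fragment. If $n=1$, use instead the parent-to-child relation with loops at the pendants, and agent 2's awareness.

By downward induction, $\tau_j$ holds at every string of length $j$. The fragments, the $2^m$ chosen codes and $D$ are closed under intersection, so $|C_P(M)|\le N$. ∎

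## 5 State Spaces

Heifetz, Meier and Schipper [15] begin with a complete lattice of state spaces, ordered by expressiveness and linked by projections. Each agent has a possibility correspondence $\Pi_i$ satisfying confinedness, generalized reflexivity, stationarity, and preservation of knowledge and ignorance under projections. An event is a subset of a designated base space together with its inverse images in the more expressive spaces. A formula is valid if, whatever events are assigned to its variables, it is true wherever it is defined.

**Proposition 6.** *Let $S$ be a complete lattice. In the partitional setting, $\mathrm{Log}(S)$ is the set of formulas valid in all unawareness structures whose lattice of spaces is the order dual of $S$.*

*Proof.* Negation of events is complementation in the base space. Conjunction and disjunction are computed in the join of the base spaces. So the events form an RBA whose domains are the spaces in reverse order. By [15], the set $\{\omega\mid\Pi_i(\omega)\subseteq E\}$ is an event with the same base as $E$. The remaining laws of (F) are immediate, and (P) follows from generalized reflexivity and stationarity.

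Conversely, by Proposition 1, a formula outside $\mathrm{Log}(S)$ fails in one of the algebras $\mathscr P(W)\times S$ built in its proof. That algebra is the event algebra of the structure with spaces $W\times\{s\}$, projections fixing the first coordinate, and
$$\Pi_i(w,s)=R_i(w)\times\{s\lor\alpha_i(w)\},$$
where the join is taken in the lattice $S$. Confinedness, generalized reflexivity and stationarity hold because $R_i$ is an equivalence relation with $\alpha_i$ constant on its cells. The two projection conditions hold because $s\mapsto s\lor\alpha_i(w)$ is monotone and fixes every $s\ge\alpha_i(w)$. ∎

With at least two agents, then, a finite lattice of state spaces can be recovered from the formulas it validates. The second agent is essential.

**Proposition 7.** *For partitional algebras with one agent, all shapes with at least two elements have the same logic.*

*Proof.* The proofs of Proposition 1 and Lemma 2 do not use the number of agents. With one partitional agent, every path from $w$ has value $P\cap\mathcal A_1(w)$. So every satisfiable formula holds in a structure whose awareness lattice has at most two elements. ∎

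## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Given an embedding $e$, put $\lambda(Q)=e(Q)$ and $d(p)=e(\mathrm{cl}\{p\})$. Then $p\in Q$ iff $Q\supseteq\mathrm{cl}\{p\}$ iff $\lambda(Q)\le d(p)$.

Conversely, put $e(U)=\bigwedge_{p\in U}d(p)$ for $U\in\langle\mathcal Q\rangle$. If $U\supseteq U'$, then $e(U)\le e(U')$. Otherwise choose $p\in U'\setminus U$. Since $U$ is an intersection of members of $\mathcal Q$, some $Q\in\mathcal Q$ includes $U$ and omits $p$. Then $\lambda(Q)\le e(U)$ but $\lambda(Q)\not\le e(U')$, so $e(U)\not\le e(U')$. ∎

*Proof of Lemma 2.* (i) The variables of $\varphi\rhd_k\psi$ are $\mathbb P(\varphi)\cup\mathbb P(\psi)$. By induction, the formula holds at $w$ iff there is a path of at most $k$ steps whose last awareness set includes $\mathbb P(\varphi)$ but not $\mathbb P(\psi)$, and whose earlier awareness sets include both. Such a path has a value of the required kind. Conversely, given a path with such a value, cut it at the first awareness set that does not include $\mathbb P(\psi)$.

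(ii) The worlds of $M'$ are the pairs reachable from $(w,P)$ by steps
$$(u,Q)\longmapsto(v,\,Q\cap\mathcal A_i(u)),\qquad v\in R_i(u).$$
Give $(u,Q)$ the valuation of $u$ and put $\mathcal A'_i(u,Q)=Q\cap\mathcal A_i(u)$. Each such set is the value of a path from $w$, so $C_P(M')\subseteq\mathrm{Vis}_P(M,w)$.

Write $U=\mathcal A'_i(u,Q)$. In the general setting, the $i$-successors of $(u,Q)$ are the pairs $(v,U)$ with $v\in R_i(u)$. In the partitional setting, they are the worlds $(v,Q')$ with $v\in R_i(u)$ and $\mathcal A'_i(v,Q')=U$, which makes $M'$ partitional. In both cases:

- every $i$-successor $(v,Q')$ has $v\in R_i(u)$ and $Q'\supseteq U$;
- for every $v\in R_i(u)$, the pair $(v,U)$ is an $i$-successor.

We show by induction that $(u,Q)$ and $u$ agree on formulas over $Q$. The Boolean steps and the step for $A_i$ are immediate. For $K_i\psi$, both sides are false unless $\psi$ is over $U$. In that case the two properties above and the induction hypothesis give agreement. The required world is $(w,P)$. ∎

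*Proof of Lemma 3.* Take new variables $b_{i,Q}$ for $Q\in\mathcal Q$. Let $B_{i,Q}$ be $b_{i,Q}$ in the general setting and $\Box_ib_{i,Q}$ in the partitional setting. Translate into ordinary modal logic by
$$(A_i\psi)^*=\bigwedge\{\neg B_{i,Q}\mid\mathbb P(\psi)\not\subseteq Q\},\qquad (K_i\psi)^*=(A_i\psi)^*\land\Box_i\psi^*,$$
leaving variables and Boolean connectives unchanged. The translation has polynomial length.

A serial (respectively partitional) Kripke model becomes a structure if we let $\mathcal A_i(w)$ be the intersection of those $Q$ for which $B_{i,Q}$ holds at $w$. Conversely, a structure with $C_P(M)\subseteq\langle\mathcal Q\rangle$ becomes a Kripke model if we make $b_{i,Q}$ true at $w$ exactly when $\mathcal A_i(w)\cap P\subseteq Q$. In both directions, induction shows that $\psi$ and $\psi^*$ agree for $\psi$ over $P$. So it suffices to test $\varphi^*$ for satisfiability, which takes polynomial space. ∎

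## References

[1] K. A. Baker, P. C. Fishburn and F. S. Roberts. Partial orders of dimension 2. *Networks* 2, 1972.

[2] G. Belardinelli and R. K. Rendsvig. Awareness logic: Kripke lattices as a middle ground between syntactic and semantic models. arXiv:2106.12868, 2021.

[3] J. Bokowski and B. Sturmfels. *Computational Synthetic Geometry*. Lecture Notes in Mathematics 1355, Springer, 1989.

[4] S. Bonzio, J. Gil-Férez, F. Paoli and L. Peruzzi. On paraconsistent weak Kleene logic: axiomatisation and algebraic analysis. *Studia Logica* 105, 2017.

[5] S. Bonzio, G. Vergottini and N. Zamperlin. Modal weak Kleene logics: algebraic semantics and Jónsson–Tarski representation. arXiv:2611.09566, 2026.

[6] J. Canny. Some algebraic and geometric computations in PSPACE. *Proceedings of STOC*, 1988.

[7] H. van Ditmarsch, T. French, F. R. Velázquez-Quesada and Y. N. Wáng. Knowledge, awareness, and bisimulation. *Proceedings of TARK*, 2013. arXiv:1310.6410.

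[8] R. Fagin and J. Y. Halpern. Belief, awareness, and limited reasoning. *Artificial Intelligence* 34, 1988.

[9] K. Fine. Logics containing K4, Part II. *Journal of Symbolic Logic* 50, 1985.

[10] K. Fine. Analytic implication. *Notre Dame Journal of Formal Logic* 27, 1986.

[11] B. Ganter and R. Wille. *Formal Concept Analysis*. Springer, 1999.

[12] J. Y. Halpern. Alternative semantics for unawareness. *Games and Economic Behavior* 37, 2001.

[13] J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.

[14] J. Y. Halpern and L. C. Rêgo. Interactive unawareness revisited. *Games and Economic Behavior* 62, 2008. arXiv:cs/0509058.

[15] A. Heifetz, M. Meier and B. C. Schipper. Interactive unawareness. *Journal of Economic Theory* 130, 2006.

[16] A. Heifetz, M. Meier and B. C. Schipper. A canonical model for interactive unawareness. *Games and Economic Behavior* 62, 2008.

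[17] R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.

[18] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

[19] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.

[20] E. Piermont. Algebraic semantics for relative truth, awareness, and possibility. arXiv:1910.07275, 2019.

[21] B. Sturmfels. On the decidability of Diophantine problems in combinatorial geometry. *Bulletin of the American Mathematical Society* 17, 1987.
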